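# THE LIMITS OF COMMUNITY DETECTION FROM SPARSE EXCITATIONS OF A DIFFUSION FILTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many nodes of an unknown graph must be excited before its $K$ communities can be read from the outputs of a diffusion filter. With $N$ nodes and low-pass ratio $\eta$, spectral clustering of the output covariance succeeds with about $N\eta^2$ sources and can fail with fewer. We show that the worst-case threshold is $N\eta^{q^\star}$ for an explicit exponent $q^\star>2$. This exponent approaches $4/(1+\sqrt{\lambda_K/\lambda_{K+1}})$ when these Laplacian eigenvalues are small relative to the degree bound. Above the threshold, clustering the $\ell_1$ principal components of the covariance asymptotically matches spectral clustering on the true graph. Below it, we construct graphs with unrelated communities and identical responses, so every method fails even with noiseless data and known inputs. The threshold is sharp in the exponent as the number of diffusion stages grows, with $K$ and the eigenvalue bounds fixed. The worst case is over weighted graphs with incoherent low-frequency eigenvectors and over well-conditioned source placements.

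***Index Terms*—** graph signal processing, diffusion filter, sparse excitation, community detection, lower bound

## 1. INTRODUCTION

In many networks the activity of the nodes can be recorded while the edges stay hidden. Wai, Segarra, Ozdaglar, Scaglione and Jadbabaie [1] showed that communities can still be detected when the recorded signals come from a low-pass graph filter with low-rank excitation. They cluster the leading eigenvectors of the output covariance and, building on [3], bound the error by the low-pass ratio $\eta$ times a condition number of the excitation. Their motivating case is a diffusion driven at $R$ of the $N$ nodes. There the condition number is of order $\sqrt{N/R}$, and the guarantee calls for $R\gg N\eta^2$.

The journal version [2] keeps this form of bound, and adds a boosting step that can reduce $\eta$ when the inputs are known. Later works treat block models with white excitation [4, 5], partially observed signals [6], and centrality under weak low-pass filters [7]. We know of no earlier lower bound, valid for all methods, that matches a guarantee in the fixed-graph setting of [1].

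In this paper, we find the limit for diffusion filters with many stages, such as the lazy walk in the experiments of [1] and the heat kernel. We work in the worst case over weighted graphs with incoherent eigenvectors and over well-conditioned sources. Our contributions are twofold. First, we replace $\eta\sqrt{N/R}$ by a quantity $\Gamma$ that can be polynomially smaller in $N/R$, and give an algorithm whose error is controlled by $\Gamma$. Second, we prove that $\Gamma$ is optimal on the exponential scale. When it is exponentially large, we construct graphs in which almost all nodes emit *exactly* the same signal, whatever their community. We also show that the gain is specific to diffusion: for general low-pass filters, no method improves on the order $N\eta^2$.

Several tools are borrowed. The core of the algorithm is the robust PCA of McCoy and Tropp [8], which uses Nesterov's rounding [9] and is related to the centroid method [10]. Inequality (11) below refines the Stroock–Varopoulos inequality [13], and its proof adapts the symmetrization behind the entropy bounds of Ledrappier [11] and Gouëzel, Mathéus and Maucourant [12]. Truncated walks are familiar from local clustering [14].

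**Notation.** We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector and $\|\cdot\|_2$ for the spectral norm of a matrix. The $i$th largest singular value and eigenvalue are $\sigma_i(\cdot)$ and $\beta_i(\cdot)$, and $\mathcal R(\cdot)$ is the range. Positive constants $c,C$ may change between lines. They depend only on the fixed parameters $K,\mu,\lambda_\pm,\varphi$ defined below.

## 2. DIFFUSION FILTERS AND COMMUNITY DETECTION

**Graphs.** Consider an undirected graph with $N$ nodes and nonnegative weights, scaled so that all degrees are at most $1$. Its Laplacian $\boldsymbol S$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2$. Let $\boldsymbol V_K$ hold the first $K$ orthonormal eigenvectors, and put $\boldsymbol\Pi:=\boldsymbol V_K\boldsymbol V_K^\top$. Both $\boldsymbol W:=\boldsymbol I-\boldsymbol S$ and $\boldsymbol P:=\boldsymbol I-\boldsymbol S/2$ are symmetric stochastic matrices, and $\boldsymbol P\succeq0$.

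**Diffusion filters.** A diffusion filter with $L\ge1$ stages is $\boldsymbol H=h(\boldsymbol S)$, where
$$h(\lambda)=\varphi(\lambda)^L,\qquad \varphi(\lambda)=\textstyle\sum_{j\ge0}c_j(1-\lambda/2)^j.\tag{1}$$
Here $(c_j)$ is a probability distribution with $c_0<1$ and a finite fourth moment. Thus one stage applies a random number of lazy steps. Examples are $\varphi(\lambda)=1-\alpha\lambda$ for $0<\alpha\le1/2$, and $e^{-\alpha\lambda}$ or $(1+\alpha\lambda)^{-1}$ for any $\alpha>0$. The experiments of [1] use the first with $\alpha=1/2$. Every such $h$ is nonnegative and decreasing on $[0,2]$.

**Quality of a partition.** Let $\boldsymbol v_i$ be the $i$th row of $\boldsymbol V_K$. As in [1], the cost of a partition $\mathcal C=(\mathcal C_1,\dots,\mathcal C_K)$ is
$$F(\mathcal C):=\sum_{k=1}^K\sum_{i\in\mathcal C_k}\Big\|\boldsymbol v_i-\frac1{|\mathcal C_k|}\sum_{j\in\mathcal C_k}\boldsymbol v_j\Big\|_2^2=K-\|\boldsymbol Z^\top\boldsymbol V_K\|_{\rm F}^2,\tag{2}$$
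where the columns of $\boldsymbol Z$ are the unit-norm indicators of the parts. Its minimum $F^\star$ is the cost of spectral clustering on the true graph. Since $\boldsymbol 1\in\mathcal R(\boldsymbol V_K)\cap\mathcal R(\boldsymbol Z)$, no partition costs more than $K-1$.

## 3. COMMUNITY DETECTION FROM SPARSE EXCITATIONS

We observe
$$\boldsymbol y^t=\boldsymbol H\boldsymbol B\boldsymbol z^t+\boldsymbol w^t,\qquad t=1,\dots,T,$$
where $\boldsymbol B\in\mathbb R^{N\times R}$ and $K\le R<N$. The inputs $\boldsymbol z^t$ are centered with identity covariance, and $\boldsymbol w^t\sim\mathcal N(0,\sigma_w^2\boldsymbol I)$ is independent noise. Define
$$\boldsymbol C_x:=\boldsymbol H\boldsymbol B\boldsymbol B^\top\boldsymbol H,\qquad \hat{\boldsymbol C}_y:=\tfrac1T\textstyle\sum_t\boldsymbol y^t(\boldsymbol y^t)^\top,\qquad\boldsymbol\Delta:=\hat{\boldsymbol C}_y-\boldsymbol C_x-\sigma_w^2\boldsymbol I.$$

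Fix $K\ge2$, $\mu>K$ and $0<\lambda_-<\lambda_+<1$. Given $\kappa>0$, we call $(\boldsymbol S,\boldsymbol B)$ *admissible* if:

1. $\lambda_K\le\lambda_-$ and $\lambda_{K+1}\ge\lambda_+$;
2. $\Pi_{ii}\le\mu/N$ for all $i$ (incoherence);
3. $\boldsymbol B$ has at most $R$ nonzero rows, $\|\boldsymbol B\|_2\le1$, and $\sigma_K(\boldsymbol V_K^\top\boldsymbol B)\ge\kappa\sqrt{R/N}$.

Ideal communities of equal size have $\Pi_{ii}=K/N$, and sources divided evenly among them have $\kappa=1$. By Condition 1, the filter is $(K,\eta)$-separable in the sense of [1], that is,
$$h(\lambda_{K+1})/h(\lambda_K)\le\eta:=h(\lambda_+)/h(\lambda_-).$$

### 3.1. Community detection algorithm

The informative part of the response satisfies
$$\sigma_K(\boldsymbol\Pi\boldsymbol H\boldsymbol B)\ge\delta:=\kappa\,h(\lambda_-)\sqrt{R/N}.\tag{3}$$
The remainder $(\boldsymbol I-\boldsymbol\Pi)\boldsymbol H\boldsymbol B$ has spectral norm at most $h(\lambda_+)$. Hence the top-$K$ eigenspace of $\boldsymbol C_x$ is within $h(\lambda_+)/\delta=\kappa^{-1}\eta\sqrt{N/R}$ of $\mathcal R(\boldsymbol V_K)$, which is the mechanism behind [1].

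For a diffusion from few sources, however, the remainder becomes small on most nodes well before its spectral norm does. This suggests measuring it in $\ell_1$, as Algorithm 1 does.

> **Algorithm 1** Community detection from $\ell_1$ principal components.
>
> 1. **Input:** signals $\{\boldsymbol y^t\}_{t=1}^T$, and the numbers $K$ and $\mu$.
> 2. Set $\boldsymbol C_1:=\hat{\boldsymbol C}_y-\beta_N(\hat{\boldsymbol C}_y)\boldsymbol I$.
> 3. For $k=1,\dots,K$, find $\boldsymbol s_k\in\{\pm1\}^N$ with
> $$d_k^2:=\boldsymbol s_k^\top\boldsymbol C_k\boldsymbol s_k\ge\tfrac14\max_{\boldsymbol s\in\{\pm1\}^N}\boldsymbol s^\top\boldsymbol C_k\boldsymbol s,$$
> then set $\boldsymbol u_k:=\boldsymbol C_k\boldsymbol s_k/d_k^2$ and $\boldsymbol C_{k+1}:=\boldsymbol C_k-d_k^2\boldsymbol u_k\boldsymbol u_k^\top$.
> 4. Clip the entries of each $\boldsymbol u_k$ to $[-3\mu/N,3\mu/N]$. Let $\hat{\boldsymbol V}$ be an orthonormal basis for the span of the clipped vectors.
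> 5. **Output:** the $K$-means partition $\hat{\mathcal C}$ of the rows of $\hat{\boldsymbol V}$.

If some $d_k$ vanishes or the clipped vectors are dependent, any partition may be returned. Step 3 takes randomized polynomial time. Indeed, $\boldsymbol C_k\succeq0$, so rounding the semidefinite relaxation achieves at least $2/\pi$ of the maximum in expectation [9]. Each trial therefore succeeds with probability above $1/2$.

### 3.2. Theoretical guarantees and limits

Define $a>0$ by $\cosh a=1/(1-\lambda_+)$, and let
$$\lambda(\nu):=1-\frac{\cosh\nu a}{\cosh a},\qquad \Gamma:=\frac1\kappa\min_{0\le\nu\le1}\Big(\frac NR\Big)^{\frac{1-\nu}2}\frac{h(\lambda(\nu))}{h(\lambda_-)}.\tag{4}$$
As $\nu$ goes from $0$ to $1$, $\lambda(\nu)$ falls from $\lambda_+$ to $0$. The choice $\nu=0$ gives back $\kappa^{-1}\eta\sqrt{N/R}$.

**Theorem 1** *Let $\boldsymbol H$ be a diffusion filter and $(\boldsymbol S,\boldsymbol B)$ be admissible. If the $K$-means problem in Step 5 is solved exactly, then*
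$$\sqrt{F(\hat{\mathcal C})}-\sqrt{F^\star}\le C\Big(L^4\,\Gamma+\frac{\sqrt{\|\boldsymbol\Delta\|_2}}{\delta}\Big)^{1/2}.\tag{5}$$

The first summand accounts for the sparse excitation and the second for the finite sample. Our main result shows that the first cannot be improved on the exponential scale.

**Theorem 2** *Fix $\varphi$ as in (1) and let $L\to\infty$. Let $N,R,\kappa$ depend on $L$, with $N$ and $R$ multiples of $K$ and $0<\kappa\le1/(2K)$. Suppose that*
$$L^{-1}\log(N/R)\to E\in(0,\infty),\qquad\liminf L^{-1}\log\Gamma>0.$$
*Then, for large $L$, there are a matrix $\boldsymbol B$ made of $R$ columns of the identity and a finite family of connected weighted graphs such that:*

1. *each graph is admissible with $\boldsymbol B$ and has $F^\star=o(1)$;*
2. *the matrix $\boldsymbol H\boldsymbol B$ is the same for all graphs in the family;*
3. *uniformly over partitions $\mathcal C$, the average of $F(\mathcal C)$ over the family is $K-1-o(1)$.*

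By item 2, the observations are independent of a graph drawn uniformly from the family. Every estimator, randomized or not, thus has asymptotically the worst possible cost. This holds even if $\sigma_w=0$, $T$ is arbitrary, and $h$, $\boldsymbol B$ and all inputs are revealed. In particular, it covers the boosted method of [2].

The theorems are proved in Sections 6 and 7. Together they give the critical exponent
$$q^\star:=\max_{0\le\nu<1}\ \frac2{1-\nu}\cdot\frac{\log[\varphi(\lambda_-)/\varphi(\lambda(\nu))]}{\log[\varphi(\lambda_-)/\varphi(\lambda_+)]}.\tag{6}$$

**Corollary 1** *Fix $0<\kappa\le1/(2K)$ and $q>0$. Let $L\to\infty$ with $R=N\eta^{q+o(1)}$, where $N$ and $R$ are multiples of $K$.*

1. *If $q<q^\star$ and $\|\boldsymbol\Delta\|_2=o(\delta^2)$, the bound (5) tends to zero uniformly over admissible pairs.*
2. *If $q>q^\star$, every estimator has expected cost $K-1-o(1)$ on some admissible pair with $F^\star=o(1)$.*
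3. *We always have $2<q^\star<\infty$. If $\lambda_+\to0$ with $r=\lambda_-/\lambda_+$ fixed, then $q^\star\to4/(1+\sqrt r)$ for every $\varphi$.*

*Proof.* Here $E=q\log[\varphi(\lambda_-)/\varphi(\lambda_+)]$, and
$$L^{-1}\log\Gamma\to\min_{0\le\nu\le1}\Big\{\tfrac{1-\nu}2E-\log\frac{\varphi(\lambda_-)}{\varphi(\lambda(\nu))}\Big\}.$$
The expression in braces is positive at $\nu=1$. Hence the limit is negative for $q<q^\star$ and positive for $q>q^\star$, which gives items 1 and 2.

The function maximized in (6) tends to $-\infty$ as $\nu\to1$. At $\nu=0$ it has value $2$ and derivative $2$, because $\lambda'(0)=0$. So $2<q^\star<\infty$. As $\lambda_+\to0$, we have $\lambda(\nu)/\lambda_+\to1-\nu^2$ uniformly. The ratio of logarithms then tends uniformly to $(1-\nu^2-r)/(1-r)$, which is negative near $\nu=1$. The limiting maximum is attained at $\nu=1-\sqrt r$ and equals $4/(1+\sqrt r)$. ∎

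## 4. EXAMPLES

The first example evaluates (6) for the filter simulated in [1], $\varphi(\lambda)=1-\lambda/2$. With $\lambda_-=0.05$ and $\lambda_+=0.5$, the maximum is near $\nu=0.7$ and $q^\star\approx3.07$. For a given large $N/R$, the number of stages required is $2/q^\star\approx65\%$ of what the exponent $2$ demands. The gain can be arbitrarily large. If $\lambda_+\to1$ with $\lambda_-$ fixed, the ratio of logarithms tends to $1$ for each $\nu<1$, so $q^\star\to\infty$.

The second example shows that the algorithm analyzed in [1], which does not normalize rows, can fail for every $q>2$ and every $\varphi$. Let $K=2$ and $\boldsymbol u=\boldsymbol 1/\sqrt N$, and let $\boldsymbol v\perp\boldsymbol u$ have entries $\pm1/\sqrt N$. Take
$$\boldsymbol S=\lambda_-\boldsymbol v\boldsymbol v^\top+\lambda_+(\boldsymbol I-\boldsymbol u\boldsymbol u^\top-\boldsymbol v\boldsymbol v^\top),$$
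and let $\boldsymbol B$ select $R/2$ nodes of each sign. This pair is admissible and $F^\star=0$. With $h_\pm=h(\lambda_\pm)$, the leading eigenvectors of $\boldsymbol C_x$ are
$$\boldsymbol p_1\propto h_+\boldsymbol B\boldsymbol B^\top\boldsymbol u+(1-h_+)\tfrac RN\boldsymbol u,\qquad \boldsymbol p_2\propto h_+\boldsymbol B\boldsymbol B^\top\boldsymbol v+(h_--h_+)\tfrac RN\boldsymbol v.$$
If $R=o(N\eta^2)$, the second term of $\boldsymbol p_2$ is negligible in norm.

Represent a bipartition by a unit vector $\boldsymbol f\perp\boldsymbol u$ that is constant on both parts. Then $K$-means maximizes $(\boldsymbol f^\top\boldsymbol p_1)^2+(\boldsymbol f^\top\boldsymbol p_2)^2$. Splitting off the positive sources scores at least $1/2-o(1)$. Two parts of size $\Omega(N)$ score $o(1)$, since then $\|\boldsymbol f\|_\infty=O(N^{-1/2})$. The output therefore has a part of size $o(N)$, and its cost is $1-(\boldsymbol f^\top\boldsymbol v)^2\to1$.

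The third example shows that the exponent $2$ is optimal if only separability is assumed. Let $0<\eta<1$, $0<\epsilon<1/2$ and $R=\epsilon\eta^2N/16$, with all sizes below integers. Take $K$ disjoint components of equal size. Each has $R/K$ sources, a set $\mathcal D$ of $\epsilon N/K$ further nodes, and a remaining set $\mathcal Z$. Join all pairs in $\mathcal D\cup\mathcal Z$ with weight $1/|\mathcal D\cup\mathcal Z|$, and join each source to each node of $\mathcal D$ with weight $1/|\mathcal D|$.

The Laplacian of a component is within $\eta/4+\eta^2/16<\eta/2$ of a projector of corank one. Hence $\boldsymbol H=\boldsymbol I-\boldsymbol S/(1+\eta/2)$ is low-pass and $(K,\eta)$-separable, while $\Pi_{ii}=K/N$ and $\kappa=1$. Yet the rows of $\boldsymbol H\boldsymbol B$ vanish on the sets $\mathcal Z$. These nodes, at least $(1-2\epsilon)N$ in number, can be permuted among the communities without changing the data.

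**Conclusions.** For diffusion filters with many stages, we found the exact worst-case exponent of the number of sources needed for blind community detection over admissible pairs. It is strictly better than the exponent of covariance spectral clustering. Our lower bound uses weighted graphs and a chosen set of sources. Whether unweighted graphs or uniformly random sources have the same threshold remains open.

## 5. REFERENCES

[1] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Community detection from low-rank excitations of a graph filter," in *Proc. ICASSP*, 2018.

[2] H.-T. Wai, S. Segarra, A. E. Ozdaglar, A. Scaglione, and A. Jadbabaie, "Blind community detection from low-rank excitations of a graph filter," *IEEE Trans. Signal Process.*, 2020, arXiv:1809.01485.

[3] C. Boutsidis, P. Kambadur, and A. Gittens, "Spectral clustering via the power method – provably," in *Proc. ICML*, 2015.

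[4] M. T. Schaub, S. Segarra, and J. N. Tsitsiklis, "Blind identification of stochastic block models from dynamical observations," *SIAM J. Math. Data Sci.*, 2020, arXiv:1905.09107.

[5] T. M. Roddenberry, M. T. Schaub, H.-T. Wai, and S. Segarra, "Exact blind community detection from signals on multiple graphs," *IEEE Trans. Signal Process.*, 2020, arXiv:2001.10944.

[6] H.-T. Wai, Y. C. Eldar, A. E. Ozdaglar, and A. Scaglione, "Community inference from partially observed graph signals: Algorithms and analysis," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[7] Y. He and H.-T. Wai, "Detecting central nodes from low-rank excited graph signals via structured factor analysis," arXiv:2109.13573.

[8] M. McCoy and J. A. Tropp, "Two proposals for robust PCA using semidefinite programming," *Electron. J. Stat.*, 2011, arXiv:1012.1086.

[9] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optim. Methods Softw.*, vol. 9, 1998.

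[10] M. T. Chu and R. E. Funderlic, "The centroid decomposition: Relationships between discrete variational decompositions and SVDs," *SIAM J. Matrix Anal. Appl.*, vol. 23, 2002.

[11] F. Ledrappier, "Sharp estimates for the entropy," in *Harmonic Analysis and Discrete Potential Theory*, Plenum, 1992.

[12] S. Gouëzel, F. Mathéus, and F. Maucourant, "Sharp lower bounds for the asymptotic entropy of symmetric random walks," *Groups Geom. Dyn.*, 2015, arXiv:1209.3378.

[13] N. Th. Varopoulos, "Hardy–Littlewood theory for semigroups," *J. Funct. Anal.*, vol. 63, 1985.

[14] D. A. Spielman and S.-H. Teng, "A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning," *SIAM J. Comput.*, vol. 42, 2013.

[15] R. Bhatia, *Matrix Analysis*. Springer, 1997.

## 6. PROOF OF THEOREM 1

From now on $\rho:=1-\lambda_+=1/\cosh a$. Incoherence gives $|\Pi_{ij}|\le\mu/N$. Consequently, every $\boldsymbol f\in\mathcal R(\boldsymbol V_K)$ satisfies
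$$\|\boldsymbol f\|_\infty\le\tfrac\mu N\|\boldsymbol f\|_1,\qquad\|\boldsymbol f\|_1\ge\sqrt{N/\mu}\,\|\boldsymbol f\|_2.\tag{7}$$
We use one known lemma and two propositions.

**Lemma 1** [1, (19) and (21)] *If $\hat{\boldsymbol V}\in\mathbb R^{N\times K}$ has orthonormal columns and $\hat{\mathcal C}$ is an optimal $K$-means partition of its rows, then $\sqrt{F(\hat{\mathcal C})}-\sqrt{F^\star}\le\sqrt{8K}\,\|\hat{\boldsymbol V}\hat{\boldsymbol V}^\top-\boldsymbol\Pi\|_2$.*

**Proposition 1** *Under the conditions of Theorem 1, every unit vector $\boldsymbol z$ satisfies*
$$\|(\boldsymbol I-\boldsymbol\Pi)\boldsymbol H\boldsymbol B\boldsymbol z\|_1\le CL^4\,\Gamma\,\delta\sqrt N.\tag{8}$$

**Proposition 2** *Suppose $\boldsymbol C_1^{1/2}=\boldsymbol X_0+\boldsymbol X_1$, where $\mathcal R(\boldsymbol X_0)=\mathcal R(\boldsymbol V_K)$, $\sigma_K(\boldsymbol X_0)\ge\delta$, and $\|\boldsymbol X_1\boldsymbol z\|_1\le\omega\delta\sqrt N$ for all unit $\boldsymbol z$. If $\omega\le c$, then Algorithm 1 does not degenerate and*
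$$\|\hat{\boldsymbol V}\hat{\boldsymbol V}^\top-\boldsymbol\Pi\|_2\le C\sqrt\omega.\tag{9}$$

Since $R<N$, we have $\beta_N(\boldsymbol C_x)=0$. Weyl's inequality gives $|\beta_N(\hat{\boldsymbol C}_y)-\sigma_w^2|\le\|\boldsymbol\Delta\|_2$, and so $\|\boldsymbol C_1-\boldsymbol C_x\|_2\le2\|\boldsymbol\Delta\|_2$. Both matrices are positive semidefinite, so by [15, Theorem X.1.1],
$$\|\boldsymbol C_1^{1/2}-\boldsymbol C_x^{1/2}\|_2\le\|\boldsymbol C_1-\boldsymbol C_x\|_2^{1/2}\le\sqrt{2\|\boldsymbol\Delta\|_2}.$$
The singular value decomposition of $\boldsymbol H\boldsymbol B$ yields $\boldsymbol C_x^{1/2}=\boldsymbol H\boldsymbol B\boldsymbol O$ with $\boldsymbol O\boldsymbol O^\top=\boldsymbol I_R$. Take $\boldsymbol X_0=\boldsymbol\Pi\boldsymbol H\boldsymbol B\boldsymbol O$. By (3) and (8), the decomposition in Proposition 2 holds with
$$\omega=CL^4\Gamma+\sqrt{2\|\boldsymbol\Delta\|_2}/\delta.$$
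If $\omega\le c$, then (9) and Lemma 1 give (5). Otherwise (5) follows from $F\le K-1$. ∎

### 6.1. Proof of Proposition 1

Fix $\nu\in[0,1)$, and put $p:=2/(1+\nu)$ and $\vartheta:=1-\lambda(\nu)/2\ge1/2$. We first show that for all $n\ge0$ and all $\boldsymbol f$,
$$\|(\boldsymbol I-\boldsymbol\Pi)\boldsymbol P^n\boldsymbol f\|_1\le C(n+1)^4\vartheta^nN^{1-1/p}\|\boldsymbol f\|_p.\tag{10}$$
The $\ell_1$ operator norm of $\boldsymbol I-\boldsymbol\Pi$ is at most $1+\mu$. With Hölder's inequality this settles $n=0$, so let $n\ge1$.

*A scalar inequality.* Set $A_1:=\nu\sinh(\nu a)/\sinh a\ge0$ and $A_0:=\cosh\nu a-A_1\cosh a$. Since $\nu\tanh\nu a\le\tanh a$, we have $0\le A_0\le1/\rho$. Also $A_0\rho+A_1=1-\lambda(\nu)$.

The even function $A_0+A_1\cosh x-\cosh\nu x$ vanishes at $x=a$. Its derivative is $\sinh x\,(A_1-\nu\sinh\nu x/\sinh x)$, and $\sinh\nu x/\sinh x$ is nonincreasing for $x>0$. Hence the function is nonnegative. Substituting $e^x=s/t$ gives, for $s,t\ge0$,
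$$\tfrac12\big(s^{1+\nu}t^{1-\nu}+s^{1-\nu}t^{1+\nu}\big)\le A_0\,st+\tfrac12A_1(s^2+t^2).\tag{11}$$

*Decay on small sets.* Put $\epsilon:=\rho/(\mu n)$. Let $\boldsymbol f\ge0$ be supported on a set $U$ with $|U|\le\epsilon N$, and let $\boldsymbol g=\boldsymbol f^{p/2}$ entrywise. Since $\boldsymbol W\preceq\rho\boldsymbol I+\boldsymbol\Pi$, incoherence gives $\boldsymbol g^\top\boldsymbol W\boldsymbol g\le(\rho+\mu\epsilon)\|\boldsymbol g\|_2^2$. By (11) and the symmetry of $\boldsymbol W$,
$$\langle\boldsymbol f^{p-1},\boldsymbol W\boldsymbol f\rangle=\sum_{i,j}W_{ij}g_i^{1-\nu}g_j^{1+\nu}\le A_0\,\boldsymbol g^\top\boldsymbol W\boldsymbol g+A_1\|\boldsymbol g\|_2^2\le\big(1-\lambda(\nu)+\tfrac1n\big)\|\boldsymbol f\|_p^p.$$
Thus $\langle\boldsymbol f^{p-1},\boldsymbol P\boldsymbol f\rangle\le\bar\vartheta\|\boldsymbol f\|_p^p$, where $\bar\vartheta:=\vartheta(1+1/n)$.

Let $\boldsymbol P_U$ be $\boldsymbol P$ with the rows and columns outside $U$ set to zero. The vector $e^{t\boldsymbol P_U}\boldsymbol f$ is nonnegative and supported on $U$. Differentiating the $p$th power of its norm shows that $\|e^{t\boldsymbol P_U}\boldsymbol f\|_p\le e^{t\bar\vartheta}\|\boldsymbol f\|_p$. Moreover, $t^j\boldsymbol P_U^j\boldsymbol f/j!\le e^{t\boldsymbol P_U}\boldsymbol f$ entrywise. Taking $t=j/\bar\vartheta$ and using $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$, we get
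$$\|\boldsymbol P_U^j\boldsymbol f\|_p\le D\vartheta^j\|\boldsymbol f\|_p\quad(0\le j\le n),\qquad D:=e^2\sqrt n.\tag{12}$$

*Truncation.* By splitting into positive and negative parts, it suffices to prove (10) for $\boldsymbol f\ge0$ with $N^{1-1/p}\|\boldsymbol f\|_p=1$. Set $\tau_j:=2D(n+1)\vartheta^j/(\epsilon N)$. Starting from $\boldsymbol x_0=\boldsymbol f$, define for $0\le j\le n$
$$U_j:=\{i:[\boldsymbol x_j]_i>\tau_j\},\qquad \boldsymbol x_j=\boldsymbol f_j+\boldsymbol g_j,\qquad\boldsymbol x_{j+1}:=\boldsymbol P\boldsymbol f_j,$$
where $\boldsymbol f_j$ is the restriction of $\boldsymbol x_j$ to $U_j$.

We claim that $|U_j|\le\epsilon N/(n+1)$ and $\|\boldsymbol f_j\|_1\le D\vartheta^j$. Assume this for all smaller indices. Then $\|\boldsymbol x_j\|_1\le2D\vartheta^j$, also when $j=0$, and Markov's inequality gives the bound on $|U_j|$. Hence $U=U_0\cup\dots\cup U_j$ has at most $\epsilon N$ nodes. Since $\boldsymbol f_j\le\boldsymbol P_U^j\boldsymbol f_0$ entrywise, (12) and Hölder's inequality complete the induction.

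Now $\boldsymbol P^n\boldsymbol f=\boldsymbol f_n+\sum_{j=0}^n\boldsymbol P^{n-j}\boldsymbol g_j$. The first term contributes at most $(1+\mu)D\vartheta^n$ to (10). For the others, $\|\boldsymbol g_j\|_2\le\sqrt N\tau_j$ and $\|(\boldsymbol I-\boldsymbol\Pi)\boldsymbol P\|_2\le1-\lambda_+/2\le\vartheta$. Therefore
$$\|(\boldsymbol I-\boldsymbol\Pi)\boldsymbol P^{n-j}\boldsymbol g_j\|_1\le N\vartheta^{n-j}\tau_j=2D(n+1)\vartheta^n/\epsilon.$$
Summing over $j$ proves (10).

*Averaging over the number of steps.* By (1), $\boldsymbol H=\mathbb E[\boldsymbol P^J]$, where $J$ is a sum of $L$ independent variables with law $(c_j)$. Changing this law to $c_j\vartheta^j/\varphi(\lambda(\nu))$, whose fourth moment is bounded uniformly in $\nu$, gives
$$\mathbb E[(J+1)^4\vartheta^J]\le CL^4h(\lambda(\nu)).$$
The vector $\boldsymbol B\boldsymbol z$ has at most $R$ nonzero entries, so $N^{1-1/p}\|\boldsymbol B\boldsymbol z\|_p\le\sqrt R\,(N/R)^{(1-\nu)/2}$. Combining these bounds with (10) and taking the infimum over $\nu$ gives (8). ∎

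### 6.2. Proof of Proposition 2

Write $\boldsymbol X=\boldsymbol C_1^{1/2}$. Let $\boldsymbol T_k$ project onto the orthogonal complement of $\boldsymbol X\boldsymbol s_1,\dots,\boldsymbol X\boldsymbol s_{k-1}$. By induction, as long as no $d_k$ vanishes,
$$\boldsymbol C_k=\boldsymbol X\boldsymbol T_k\boldsymbol X,\qquad d_k=\|\boldsymbol T_k\boldsymbol X\boldsymbol s_k\|_2,\qquad\boldsymbol u_k=\boldsymbol X\boldsymbol z_k/d_k,$$
where $\boldsymbol z_k:=\boldsymbol T_k\boldsymbol X\boldsymbol s_k/d_k$ is a unit vector. By duality, Step 3 ensures
$$2d_k\ge\max\{\|\boldsymbol X\boldsymbol z\|_1:\boldsymbol z\in\mathcal R(\boldsymbol T_k),\ \|\boldsymbol z\|_2=1\}.\tag{13}$$
The space $\mathcal R(\boldsymbol T_k)$ has codimension less than $K$, so it contains a unit vector in the row space of $\boldsymbol X_0$. By (7), the right side of (13) is at least $(\mu^{-1/2}-\omega)\delta\sqrt N$. For small $\omega$, this gives $d_k\ge\delta\sqrt{N/\mu}/4>0$. Also, (13) gives $\|\boldsymbol u_k\|_1\le2$.

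Let $\boldsymbol u_k^0:=\boldsymbol X_0\boldsymbol z_k/d_k\in\mathcal R(\boldsymbol V_K)$. Then $\|\boldsymbol u_k-\boldsymbol u_k^0\|_1\le4\sqrt\mu\,\omega\le1$, and (7) gives $\|\boldsymbol u_k^0\|_\infty\le3\mu/N$. Clipping therefore moves no entry of $\boldsymbol u_k$ away from that of $\boldsymbol u_k^0$. The clipped vector $\bar{\boldsymbol u}_k$ obeys
$$\|\bar{\boldsymbol u}_k-\boldsymbol u_k^0\|_2^2\le\tfrac{6\mu}N\|\boldsymbol u_k-\boldsymbol u_k^0\|_1\le C\omega/N.\tag{14}$$

It remains to control the conditioning. The $K\times K$ matrix $(\boldsymbol s_j^\top\boldsymbol u_k)$ vanishes for $j<k$, has unit diagonal, and has entries bounded by $2$. Its inverse thus has norm at most $C$. For small $\omega$ the same holds for $(\boldsymbol s_j^\top\boldsymbol u_k^0)$, whose entries differ by at most $4\sqrt\mu\,\omega$. Since $\|\boldsymbol s_j\|_2=\sqrt N$, the matrix $\boldsymbol U^0=[\boldsymbol u_1^0\cdots\boldsymbol u_K^0]$ has $\sigma_K(\boldsymbol U^0)\ge c/\sqrt N$. By (14), so does $\bar{\boldsymbol U}=[\bar{\boldsymbol u}_1\cdots\bar{\boldsymbol u}_K]$. Finally,
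$$\|\hat{\boldsymbol V}\hat{\boldsymbol V}^\top-\boldsymbol\Pi\|_2=\|(\boldsymbol I-\boldsymbol\Pi)\hat{\boldsymbol V}\|_2\le\frac{\|\bar{\boldsymbol U}-\boldsymbol U^0\|_2}{\sigma_K(\bar{\boldsymbol U})}\le C\sqrt\omega.\qquad∎$$

## 7. PROOF OF THEOREM 2

The sources form the first of a chain of growing layers, and almost all nodes lie in one further layer, the *bulk*. Community information reaches the bulk by a direct route and by a slow route along the chain. We tune one parameter so that the two contributions cancel exactly after $L$ stages.

Fix $\epsilon\in(0,E)$ such that $\Gamma\ge e^{\epsilon L}$ for large $L$. The chain length $n\ge3$ is supplied by Proposition 4 below, and satisfies
$$2an\le(E-\epsilon)L+o(L).\tag{15}$$

**The chain.** Put $m:=R/K$, and define
$$m_x:=\lceil me^{2ax}\rceil\quad(0\le x\le n),\qquad m_*:=N/K-\textstyle\sum_{x=0}^nm_x.$$
By (15), $\sum_{x=0}^nm_x=o(m_*)$. Self-adjointness and norms of matrices indexed by layers refer to the inner product $\sum_xm_xf(x)g(x)$.

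Let $p_\pm:=e^{\pm a}/(2\cosh a)$. Give the edge $\{x,x+1\}$ the conductance $w_x:=p_+me^{2ax}$, except that $w_0$ and $w_{n-1}$ are half of this. Define $\boldsymbol M$ on $\{0,\dots,n\}$ by
$$M(x,x+1)=\frac{w_x}{m_x},\qquad M(x+1,x)=\frac{w_x}{m_{x+1}},\qquad M(n,n)=\frac\rho4,$$
with all other entries zero. Forward entries are at most $p_+$ and backward entries at most $p_-$, with half these bounds on the two end edges.

The matrix $\boldsymbol M$ is self-adjoint. Its symmetrized entries $w_x/\sqrt{m_xm_{x+1}}$ are at most $\rho/2$, and at most $\rho/4$ on the last edge. Summing over rows gives $\|\boldsymbol M\|\le\rho$. The deficits $b_+(x):=1-\sum_yM(x,y)$ are nonnegative, and
$$b_+(0),\,b_+(n)\ge\tfrac12,\qquad b_+(1)\ge M(1,0),\qquad b_+(n-1)\ge M(n-1,n).\tag{16}$$

**Adding the bulk.** Given $\boldsymbol v\in[-1,1]^{n+1}$ and a fixed $\gamma\in(\rho,1]$, put $\boldsymbol b=(\gamma\boldsymbol I-\boldsymbol M)\boldsymbol v$. Extend $\boldsymbol M$ to a matrix $\boldsymbol Q$ on $\{0,\dots,n,*\}$ by
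$$Q(x,*)=b(x),\qquad Q(*,x)=\frac{m_xb(x)}{m_*},\qquad Q(*,*)=\gamma-\sum_{x=0}^nQ(*,x)v(x).\tag{17}$$
This matrix is self-adjoint, and $(\boldsymbol v,1)$ is an eigenvector with eigenvalue $\gamma$. By Cauchy interlacing, all other eigenvalues are at most $\rho$. Moreover, $\boldsymbol Q$ is within $o(1)$ of $\mathrm{diag}(\boldsymbol M,\gamma)$ in norm, uniformly in $\boldsymbol v$. Hence $\|\boldsymbol Q\|=\gamma$ for large $L$.

We use two such extensions. The choice $\boldsymbol v=\boldsymbol 1$, $\gamma=1$ gives a stochastic matrix $\boldsymbol Q_+$ with $\boldsymbol b=\boldsymbol b_+$. The choice
$$\boldsymbol v=\kappa\boldsymbol e_0+\zeta\boldsymbol e_n,\qquad\gamma=\xi:=1-\lambda_-,\qquad|\zeta|\le1/(2K)$$
gives a signed matrix $\boldsymbol Q_{\kappa,\zeta}$. For it, $\boldsymbol b$ vanishes except for
$$b(0)=\kappa\xi,\quad b(1)=-\kappa M(1,0),\quad b(n-1)=-\zeta M(n-1,n),\quad b(n)=\zeta(\xi-\rho/4).\tag{18}$$
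By (16), $|b(x)|\le b_+(x)/K$ for all $x$. The $(*,*)$ entries of $\boldsymbol Q_+$ and $\boldsymbol Q_{\kappa,\zeta}$ tend to $1$ and $\xi$. So, for large $L$, entrywise,
$$-\boldsymbol Q_+/K\le\boldsymbol Q_{\kappa,\zeta}\le\boldsymbol Q_+.\tag{19}$$

**The graph.** For each layer $x\in\{0,\dots,n,*\}$ and each $k\in\{1,\dots,K\}$, create a cell $(x,k)$ of $m_x$ nodes. For $i\in(x,k)$ and $i'\in(y,k')$, set
$$W_{ii'}:=\frac1{m_y}\Big[\frac1KQ_+(x,y)+\Big(1_{\{k=k'\}}-\frac1K\Big)Q_{\kappa,\zeta}(x,y)\Big].\tag{20}$$
This matrix is symmetric, has unit row sums, and is nonnegative by (19). Hence $\boldsymbol S=\boldsymbol I-\boldsymbol W$ is the Laplacian of a weighted graph with degrees at most $1$. Let $\boldsymbol B$ select the $R$ nodes of layer $0$.

The matrix $\boldsymbol W$ acts as $\boldsymbol Q_+$ on functions of the layer, and as $\boldsymbol Q_{\kappa,\zeta}$ on functions $f(x)\chi(k)$ with $\sum_k\chi(k)=0$. It annihilates vectors that sum to zero on every cell. It follows that $\lambda_2=\dots=\lambda_K=\lambda_->0$ and $\lambda_{K+1}\ge\lambda_+$. In particular, the graph is connected.

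The space $\mathcal R(\boldsymbol V_K)$ is spanned by $\boldsymbol 1$ and the vectors $v(x)\chi(k)$, where $v(*)=1$. Since $|v(x)|\le1$,
$$\Pi_{ii}\le\frac1N+\frac{K-1}{Km_*}=\frac{K+o(1)}N.$$
The squared singular values of $\boldsymbol V_K^\top\boldsymbol B$ are $R/N$ and $m\kappa^2/\sum_xm_xv(x)^2\ge\kappa^2R/N$. So the pair is admissible for large $L$.

The rows of $\boldsymbol V_K$ are constant on each bulk cell, and only $o(N)$ nodes lie outside the bulk. Partitioning by $k$, with the bulk rows as centers, gives $F^\star\le o(N)\cdot4\mu/N=o(1)$.

**Cancellation.** Expanding (1) gives $\varphi(\lambda)=\sum_j\bar c_j(1-\lambda)^j$. Here $(\bar c_j)$ is a probability distribution with finite variance and $\bar c_0,\bar c_1>0$. Let $(\pi_j)$ be its $L$-fold convolution, so that $\boldsymbol H=\sum_j\pi_j\boldsymbol W^j$.

Positive powers of $\boldsymbol W$ have the form (20), with the corresponding powers of $\boldsymbol Q_+$ and $\boldsymbol Q_{\kappa,\zeta}$. Thus, for a source $i$ and a bulk node $i'$, the entry $H_{ii'}$ depends on their communities only through a multiple of
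$$\Psi(\kappa,\zeta):=\textstyle\sum_j\pi_jQ_{\kappa,\zeta}^j(0,*).$$
Let $\boldsymbol M_\circ$ be $\boldsymbol M$ with row $n$ set to zero, and put $\Lambda:=\sum_j\pi_jM_\circ^j(0,n)$.

**Proposition 3** *For large $L$ and $|\zeta|\le1/(2K)$, there is $\Lambda_\zeta\ge\Lambda$ such that*
$$|\Psi(\kappa,\zeta)+\zeta\Lambda_\zeta|\le C\kappa L\,h(\lambda_-).$$

**Proposition 4** *There is a choice of $n\ge3$ satisfying (15) for which*
$$\Lambda\ge\kappa\,h(\lambda_-)\,\Gamma\,e^{-\epsilon L/2-o(L)}.$$

Since $\Gamma\ge e^{\epsilon L}$, these show that $\Psi(\kappa,\zeta)$ has opposite signs at $\zeta=\pm1/(2K)$ for large $L$. The series defining $\Psi$ converges uniformly in $\zeta$, so $\Psi$ is continuous. Fix $\zeta$ with $\Psi(\kappa,\zeta)=0$. Then all bulk rows of $\boldsymbol H\boldsymbol B$ are equal.

**The family.** Relabel the $Km_*$ bulk nodes in all possible ways. This preserves admissibility, $F^\star$ and $\boldsymbol H\boldsymbol B$, which proves items 1 and 2.

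For item 3, fix a partition with indicator matrix $\boldsymbol Z$ and draw the relabeling uniformly. Let $\boldsymbol f$ be one of the $K-1$ nonconstant columns of $\boldsymbol V_K$, and let $\boldsymbol f_*$ be its restriction to the bulk. Then $\|\boldsymbol f-\boldsymbol f_*\|_2=o(1)$. The bulk entries of $\boldsymbol f_*$ are exchangeable and sum to zero, so $\mathbb E[\boldsymbol f_*\boldsymbol f_*^\top]\preceq\boldsymbol I/(Km_*-1)$. Consequently,
$$\mathbb E\|\boldsymbol Z^\top\boldsymbol f\|_2^2\le\frac{2K}{Km_*-1}+o(1)=o(1).$$
By (2), $\mathbb E\,F(\mathcal C)=K-1-o(1)$, uniformly in $\mathcal C$. ∎

### 7.1. Proof of Proposition 3

First consider $\boldsymbol Q_{0,\zeta}$, and let $\boldsymbol r_j$ be row $0$ of its $j$th power. The eigenvector $(\zeta\boldsymbol e_n,1)$ vanishes at layer $0$. Hence, for all $j$,
$$r_j(*)=-\zeta\,r_j(n).$$
Substitute this into $\boldsymbol r_{j+1}=\boldsymbol r_j\boldsymbol Q_{0,\zeta}$. For $0\le x\le n$ we obtain $r_j(x)=M_\zeta^j(0,x)$, where $\boldsymbol M_\zeta$ is $\boldsymbol M$ with $-\zeta Q_{0,\zeta}(*,\cdot)$ added to row $n$.

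By (17) and (18), this addition does not decrease the entry $(n,n-1)$, and it lowers the entry $(n,n)=\rho/4$ by $o(1)$. No other entry changes. So $\boldsymbol M_\zeta\ge\boldsymbol M_\circ\ge0$ entrywise for large $L$, and
$$\Psi(0,\zeta)=-\zeta\Lambda_\zeta,\qquad\Lambda_\zeta:=\textstyle\sum_j\pi_jM_\zeta^j(0,n)\ge\Lambda.$$

Next, $\boldsymbol Q_{\kappa,\zeta}-\boldsymbol Q_{0,\zeta}$ consists of the entries linking $\{0,1\}$ with $*$, and of the entry $-\kappa^2\xi m/m_*$ at $(*,*)$. Since $m_1\le Cm$, its norm is at most $C\kappa\sqrt{m/m_*}$. Both matrices have norm $\xi$. Also, the $(0,*)$ entry of any matrix is bounded by $\sqrt{m_*/m}$ times its norm. Telescoping therefore gives
$$|Q_{\kappa,\zeta}^j(0,*)-Q_{0,\zeta}^j(0,*)|\le C\kappa\,j\,\xi^{j-1}.$$
The claim follows, because $\sum_j\pi_jj\xi^{j-1}=|h'(\lambda_-)|\le CL\,h(\lambda_-)$. ∎

### 7.2. Proof of Proposition 4

Let $\nu\in[0,1]$ minimize
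$$\psi(\nu):=\tfrac{1-\nu}2(E-\epsilon)+\log\varphi(\lambda(\nu)).$$
By (4), $\kappa h(\lambda_-)\Gamma\le e^{L\psi(\nu)+\epsilon L/2+o(L)}$. It thus suffices to find $n$ satisfying (15) with $\Lambda\ge e^{L\psi(\nu)-o(L)}$.

*A tilted walk.* Consider the walk on $\mathbb Z$ with steps $\pm1$ of probabilities $p_\pm$. It runs in independent *rounds*, each with a number of steps drawn from $(\bar c_j)$. With $\theta:=(1-\nu)a$, the displacement $Y$ in one round satisfies
$$\mathbb E\,e^{-\theta Y}=\sum_j\bar c_j\Big(\frac{\cosh\nu a}{\cosh a}\Big)^j=\varphi(\lambda(\nu)).$$
Tilt the law of each round by $e^{-\theta Y}/\varphi(\lambda(\nu))$. The number of steps still has finite variance, and the mean displacement becomes
$$\bar y=\frac1a\,\frac{d}{d\nu}\log\varphi(\lambda(\nu))\ge0.$$
Since $\psi'(0)<0$, the minimizer satisfies $\psi'(\nu)\le0$, with equality unless $\nu=1$. In both cases,
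$$2a\bar y\le E-\epsilon,\qquad\theta\bar y=\tfrac{1-\nu}2(E-\epsilon).\tag{21}$$
Set $\ell:=\lceil L^{3/4}\rceil$, $L':=L-5\ell$ and $n:=\lfloor\bar yL'\rfloor+4\ell$. Then (15) holds.

For a run of $L'$ rounds, let $\mathcal T$ be the event that each round has fewer than $\ell/2$ steps, and that the displacement after $j$ rounds differs from $\bar yj$ by less than $\ell/2$ for all $j\le L'$. By the inequalities of Chebyshev and Kolmogorov, $\mathcal T$ has tilted probability $1-O(L/\ell^2)\to1$. Undoing the tilt and using (21),
$$\mathbb P(\mathcal T)\ge\tfrac12\,\varphi(\lambda(\nu))^{L'}e^{\theta(\bar yL'-\ell)}=e^{L\psi(\nu)-o(L)}.\tag{22}$$

*Counting paths.* The quantity $\Lambda$ is the total weight of the $L$-round paths in $\{0,\dots,n\}$ that start at $0$ and first reach $n$ at their last step. Round lengths are weighted by $\bar c_j$, and steps by entries of $\boldsymbol M$. We keep only paths made of the following three parts.

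1. The first $2\ell$ rounds each consist of one forward step.
2. The next $L'$ rounds form a run in $\mathcal T$. During it the position stays in $[\ell,n-\ell]$, and it ends at or beyond $n-3\ell$.
3. The last $3\ell$ rounds each consist of one forward step until $n$ is reached, and are empty afterwards.

Every forward entry of $\boldsymbol M$ is at least $p_+/4$. Parts 1 and 3 therefore contribute a factor of at least $\min\{\bar c_0,\bar c_1p_+/4\}^{5\ell}=e^{-o(L)}$.

In part 2, we have $M(x,x\pm1)\ge p_\pm/(1+e^{-2a\ell})$, and there are at most $L\ell$ steps. Its total weight is thus at least $(1-o(1))\,\mathbb P(\mathcal T)$. Together with (22), this gives $\Lambda\ge e^{L\psi(\nu)-o(L)}$. ∎
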